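# Imperfect Process Verifiers in Stochastic Environments: Tight Quasi-Polynomial Bounds for Test-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Rohatgi et al. (2025) showed that a process verifier accurate to within a factor $\kappa$ suffices to sample from the optimal KL-regularized policy, to any precision, in polynomial time. Their theorem requires the sampler to control every symbol of the trajectory. This excludes agents that receive random observations from tools or users.

We remove this restriction and determine the resulting cost. For an interaction with $M$ turns of $H$ tokens and a simulator of the environment, we give a sampler whose query complexity is quadratic in $H$, polylogarithmic in the inverse sampling error, and proportional to $(2\kappa M)^{O(d)}$, where
$$d=1+\frac{\log M}{\log\left(1+\log M/\log\kappa\right)}.$$
The original guarantee is the case of one turn. We also prove a lower bound of $M^{\Omega(d)}$ for $M^{-1/1000}\le\log\kappa\le\log M$. Hence the cost of avoiding error amplification is $M^{\Theta(\log M/\log\log M)}$ for a constant-factor verifier, and $M^{\Theta(\log M)}$ for a polynomial-factor verifier. The algorithm repairs the verifier using rollouts that stop with odds equal to its local Bellman deficit.

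## 1 Introduction

A process verifier scores partial generations, so a language model can be steered before its response is complete. Learned verifiers make errors, and a decoder that trusts every score accumulates those errors over the whole generation. For a single response, it is now well understood how to prevent this. For an agent whose tokens alternate with random observations, the known sampling methods no longer apply, and general simulation-based planning is exponential in the number of turns.

**We show that error amplification can still be avoided in stochastic environments, and we determine the query complexity up to a constant factor in the exponent.**

### 1.1 The Promise: Backtracking Corrects an Imperfect Verifier

Let $\pi_{\rm ref}$ be a base model on responses of length $H$, and let $\tau\ge0$ be a tilt. The target is $\pi^\star\propto\pi_{\rm ref}\,\tau$. Suppose a verifier approximates the conditional expectation of $\tau$ at every prefix within a factor $\kappa$.

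Rohatgi et al. (2025, Theorem 4.1) analyze a backtracking walk, VGB, that generalizes the walk of Sinclair and Jerrum (1989). After $\widetilde O(\kappa^4H^2\log(1/\delta))$ steps, it is at a complete response with probability $\Omega(1/(\kappa H))$. Conditioned on this, its law is $\delta$-close to $\pi^\star$. The total dependence on $H$ can be made quadratic, using self-loops (Hayes and Sinclair, 2010) or particle filters (Golowich et al., 2026a). Golowich et al. (2026b) proved that $\Omega(H^2/\log^2H)$ queries are necessary.

### 1.2 The Challenge: Observations Cannot Be Chosen

These results use the fact that the value of a prefix is a *linear* function of the values of its children. An agent cannot reweight its observations. As a result, the value just before an observation is the *geometric* mean of the values after it. The optimal law of an episode is then no longer proportional to any weight that can be evaluated on that episode, which is what detailed balance and importance sampling need.

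Nested simulation can evaluate the nonlinear recursion, but it branches at every turn. The question is how much of this branching an imperfect verifier can save.

### 1.3 Our Contributions

**A sampler for stochastic environments (Theorem 4.1).** We extend the main theorem of Rohatgi et al. to arbitrary stochastic environments, under the same assumption on the verifier. The bound stays quadratic in $H$ and polylogarithmic in $1/\delta$. The main new ingredient is an update that preserves the verifier's accuracy while making its Bellman deficit decay factorially.

**A matching lower bound (Theorem 4.2).** The exponent is optimal up to a constant. With the other parameters fixed, the query complexity is as follows.

| Verifier accuracy $\kappa$ | Queries per episode |
|---|---|
| $1+M^{-\alpha}$, for small fixed $\alpha>0$ | $M^{\Theta(1/\alpha)}$ |
| any constant greater than $1$ | $M^{\Theta(\log M/\log\log M)}$ |
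| $M^{\Theta(1)}$ | $M^{\Theta(\log M)}$ |

### 1.4 Paper Organization

Section 2 defines the model, and Section 3 shows why direct uses of backtracking fail. Section 4 presents the algorithm and both theorems. Section 5 lists open problems. Related work is in Appendix A, and the proofs are in Appendices B–D.

## 2 Preliminaries

**General framework: Multi-turn alignment.** We fix a prompt and omit it. Let $\mathcal A$ and $\mathcal O$ be finite sets of tokens and observations. An episode is a string $a_1o_1\cdots a_Mo_M$, with actions $a_m\in\mathcal A^H$ and observations $o_m\in\mathcal O$. A *history* is a prefix of an episode. A *state* is a history $a_1o_1\cdots a_mo_m$, and it is *terminal* if $m=M$.

After a history $v$, the base model draws tokens from $\pi_{\rm ref}(\cdot\mid v)$ and the environment draws observations from $P(\cdot\mid v)$. Given a tilt $\tau\ge0$ on terminal states, define
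$$
V^\star(v)=\begin{cases}
\tau(v)&\text{if $v$ is terminal},\\
\mathbb E_{y\sim\pi_{\rm ref}(\cdot\mid v)}V^\star(vy)&\text{if a token follows $v$},\\
\exp\big(\mathbb E_{o\sim P(\cdot\mid v)}\log V^\star(vo)\big)&\text{if an observation follows $v$}.
\end{cases}\tag{1}
$$
We assume $V^\star(\varnothing)>0$. Histories of zero probability or zero value are discarded, along with their extensions. The target policy is
$$\pi^\star(y\mid v)=\pi_{\rm ref}(y\mid v)\,V^\star(vy)/V^\star(v).$$

Let $\mathbb P^\pi$ be the law of an episode under a policy $\pi$, and let $J(\pi)=\mathbb E^\pi\log\tau-\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_{\rm ref}})$. The increment of $\log V^\star$ is $\log(\pi^\star/\pi_{\rm ref})$ at a token and has mean zero at an observation. Summing the increments gives
$$J(\pi^\star)-J(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^\star}).\tag{2}$$

A *query* samples or evaluates $\pi_{\rm ref}$, samples $P$ from a simulator, or evaluates a verifier $\widehat V$. Our bounds involve
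$$C_{\rm act}=\max_{v,y}\frac{V^\star(vy)}{V^\star(v)},\qquad C=\min\{C_{\rm act},|\mathcal A|\},\qquad B=\max\Big\{1,\ \max_{v,o}\Big|\log\frac{V^\star(vo)}{V^\star(v)}\Big|\Big\}.$$
The algorithm is given these parameters and the verifier's accuracy $\kappa$, or upper bounds on them.

**Special case: A single response.** Taking $M=1$ and $|\mathcal O|=1$ gives the setting of Rohatgi et al., with $B=1$.

**Special case: KL-regularized optimization.** If $\tau=e^{r/\beta}$ with $r\in[0,R_{\max}]$, then $\beta J$ is the usual regularized objective and $B\le\max\{1,R_{\max}/\beta\}$.

### 2.1 Baseline Algorithms

*Episode-level backtracking* runs VGB on whole episodes and treats observations as tokens. *Turn-level backtracking* runs VGB within the current turn and accepts the verifier's score at the end of that turn as the tilt. At state $s$, the latter samples from
$$\mu(a\mid s)=\frac{\pi_{\rm ref}(a\mid s)\widehat V(sa)}{Z(s)},\qquad Z(s)=\sum_a\pi_{\rm ref}(a\mid s)\widehat V(sa).\tag{3}$$

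## 3 Pitfalls of Backtracking in Stochastic Environments

The first baseline has the wrong target. This is the familiar optimism of control as inference (Levine, 2018).

**Example 3.1 (Failure of episode-level backtracking).** Let $M=H=1$, with two equally likely tokens. The safe token gives $\tau=1$. The risky token gives $\log\tau=b$ or $\log\tau=-3b$, according to a fair observation. Then $\pi^\star$ selects the risky token with probability $1/(1+e^b)$. Episode-level backtracking converges to a law that selects it with probability at least $1-2e^{-b}$, even with a perfect verifier.

The second baseline amplifies errors across turns, as in the perturbation example of Rohatgi et al.

**Example 3.2 (Failure of turn-level backtracking).** Let $H=1$, let $\pi_{\rm ref}$ be uniform on $\{0,1\}$, and let $\tau\equiv1$. Set $\widehat V(s)=1$ and $\widehat V(sa)=\kappa^a$. The optimal policy is uniform, whereas (3) selects $1$ with probability $\kappa/(1+\kappa)$ in every turn. By (2), the regret is $\Omega(M\min\{1,\log^2\kappa\})$.

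## 4 Repairing Imperfect Process Verifiers: Stopped Rollouts

### 4.1 Main Algorithm

We first take the verifier out of the problem by potential shaping (Ng et al., 1999). Define
$$u(s)=\log\frac{V^\star(s)}{\widehat V(s)},\qquad \rho(s,a)=\log\frac{Z(s)}{\widehat V(s)}+\mathbb E_o\log\frac{\widehat V(sao)}{\widehat V(sa)}.$$
Thus $u$ is the unknown correction to the verifier. For a function $w$ on states that vanishes on terminal states, and a policy $\pi$, put
$$Q_w(s,a)=\rho(s,a)+\mathbb E_o\,w(sao),$$
$$\mathcal Tw(s)=\log\mathbb E_{a\sim\mu}e^{Q_w(s,a)},\qquad \mathcal T^\pi w(s)=\mathbb E_{a\sim\pi}\Big[Q_w(s,a)-\log\frac{\pi(a\mid s)}{\mu(a\mid s)}\Big].$$
The operator $\mathcal T$ is monotone and nonexpansive in the supremum norm, and $\mathcal T^\pi w\le\mathcal Tw$ by Jensen's inequality. Writing $q=Q_u$ and substituting (1) gives
$$q(s,a)=\log\frac{Z(s)}{\widehat V(s)}+\log\frac{V^\star(sa)}{\widehat V(sa)},\qquad u=\mathcal Tu,\qquad \pi^\star=\mu\,e^{q-u}.\tag{4}$$

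We call $(\mu,P,\rho)$ the *residual problem*. For a function $f(s,a)$, write
$$\Lambda_f(s)=\log\mathbb E_{a\sim\mu}e^{f(s,a)},\qquad \pi_f=\mu\,e^{f-\Lambda_f}.$$

The *deficit* of $w$ is $D_w=(w-\mathcal Tw)_+$. It measures how far $w$ exceeds its own one-step lookahead. Tables $(f,\widehat w,\lambda)$, with $\lambda\ge0$, are *$\varepsilon$-accurate for $w$* if they are uniformly within $\varepsilon$ of $(Q_w,w,D_w)$. Given such tables, define $w'$ to be zero on terminal states and, backwards in time,
$$w'=\frac{\lambda\widehat w+\mathcal T^{\pi_f}w'}{1+\lambda}.\tag{5}$$

Equivalently, $w'(s)$ is the expected return of a *stopped rollout* from $s$. At each nonterminal state, the rollout collects $\widehat w$ and stops with probability $\lambda/(1+\lambda)$. Otherwise it draws $a\sim\pi_f$, collects $\rho-f+\Lambda_f$, and draws the next observation.

> **Algorithm 1: Sampling with verifier repair**
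>
> 1. Access $\mu$ and $\rho$ by backtracking within a turn (Lemma C.1).
> 2. Start from $w_0=0$ and apply (5) for $O(d)$ rounds. Compute a table entry only when it is requested, using stopped rollouts of the preceding round, and store it (Lemma C.4).
> 3. Use the resulting approximation of $q$ as a proposal, and remove its remaining bias by randomized rejection (Lemma C.5).

### 4.2 Theoretical Guarantees: Uniform Error

We use Assumption 4.1 of Rohatgi et al., writing $\kappa$ for their $1+\varepsilon_V$.

**Assumption 4.1 (Uniform verifier accuracy).** We have $\widehat V=\tau$ on terminal states, and $V^\star/\kappa\le\widehat V\le\kappa V^\star$ on all histories.

Set $d=1$ if $M=1$ or $\kappa=1$. Otherwise, set
$$d=1+\frac{\log M}{\log(1+\log M/\log\kappa)}.$$

**Theorem 4.1 (Main guarantee).** *Suppose Assumption 4.1 holds. For any nonterminal state $s$ and $\delta\in(0,1/2)$, Algorithm 1 outputs an action whose law is within total variation distance $\delta$ of $\pi^\star(\cdot\mid s)$. It always makes at most*
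$$N=(CH^2+B^2)\cdot(2\kappa M)^{O(d)}\cdot\log^{O(1)}(2B/\delta)$$
*queries, where all implied constants are absolute.*

Running the algorithm with error $\delta/M$ in every turn gives an episode whose law is $\delta$-close to $\mathbb P^{\pi^\star}$, at a total cost of the same form. Real actions and observations are never retracted.

For a single response, step 1 suffices and costs $O(\kappa^3CH^2\log^2(\kappa/\delta))$ queries. That case uses standard Markov chain methods. The new content of the theorem is its guarantee for stochastic environments.

**Corollary 4.1 (Regret).** *In the KL-regularized setting, take $C=C_{\rm act}$. The policy that runs Algorithm 1 in every turn has regularized regret at most $M\delta\,(\beta+\beta H\log N+R_{\max})$.*

**Overview of analysis.** Suppose the tables are exact, and let $c=\log\kappa$. A concave potential shows that stopping with odds $D_w$ preserves the bound $\|w-u\|_\infty\le c$, for any horizon. Rearranging (5) also gives
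$$D_{w'}\le D_w\cdot(w-w')_+.$$
At each state, the successive differences $w_i-w_{i+1}$ sum to at most $2c$. The inequality of arithmetic and geometric means therefore gives
$$D_{w_t}\le D_{w_0}\,(2c/t)^t.$$
After $O(d)$ rounds, the deficit is inverse-polynomial and rollouts almost never stop early. The update is then essentially soft policy iteration, and it converges in another $O(d)$ rounds. Each round multiplies the simulation cost by $\operatorname{poly}(\kappa M)$.

### 4.3 A Matching Lower Bound

**Theorem 4.2.** *There is an absolute constant $\gamma_0>0$ such that the following holds for all sufficiently large $M$ and all $\kappa$ with $M^{-1/1000}\le\log\kappa\le\log M$. For every agent $\widehat\pi$ making at most $M^{\gamma_0d}$ queries per episode, there is an instance satisfying Assumption 4.1 on which*
$$\mathrm{TV}(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})\ge0.9\qquad\text{and}\qquad J(\pi^\star)-J(\widehat\pi)\ge M^{1/3}.$$
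*The instance has $H=1$, $C_{\rm act}\le e^2$ and $B\le2$. Its base model and environment are uniform and known to the agent.*

**Overview of analysis.** A hidden sign determines whether a random walk is driven by tokens or by observations. The agent can profit from the walk only in the first case, so the sign affects the value. Distinguishing the cases requires polynomially many readings of the walk's endpoint. We hide each reading as the sign of another copy of the construction. The verifier's error allowance accommodates $\Omega(d)$ such levels, and their query costs multiply.

## 5 Conclusion

Error amplification from a uniformly accurate verifier is avoidable in stochastic environments, at a cost that is necessarily quasi-polynomial in the number of turns. Our algorithm identifies this cost, but its constants are too large for practical use. Two questions remain.

- **Average-case errors.** Our potential argument uses accuracy at every history. Does accuracy on typical histories suffice?
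- **Structured environments.** Which natural restrictions on $P$ permit polynomial cost with a constant-factor verifier?

## Appendix A: Additional Related Work

**Sampling with imperfect verifiers.** Zhu and Lu (2026) and Golowich et al. (2026a) analyze particle methods, the latter also under average-case errors. Jeon et al. (2026) and Jeon and Tao (2026) extend backtracking to diffusion and continuous generation. In these settings every transition may be reweighted, so the value recursion remains linear.

**Planning with a simulator.** Sparse sampling (Kearns et al., 2002) is exponential in the horizon. Grill et al. (2019) and Dam (2026) use smoothness of the Bellman operator to improve the dependence on accuracy, for a fixed discount factor. Goldberg and Chen (2018) use a bounded number of nested simulations for optimal stopping.

**Origins of the techniques.** With constant stopping odds, (5) is a regularized form of $\lambda$-policy iteration (Bertsekas and Ioffe, 1996). Our contribution to this update is the choice of the deficit as the stopping odds, together with the resulting factorial decay.

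The interpretation of policy iteration as Newton's method is due to Puterman and Brumelle (1979), and Cen et al. (2020) prove local quadratic convergence in the soft case. Lemma C.1 combines the Sinclair–Jerrum walk with the leaf weighting of Hayes and Sinclair (2010) and canonical paths (Sinclair, 1992). Lemma C.5 combines the linearization idea of Grill et al. with randomized series estimation, as in Rhee and Glynn (2015). The lazy simulation in Appendix D follows the query process of Gavinsky et al. (2019).

## Appendix B: Preliminaries for the Proofs

An *$\varepsilon$-estimate* of $x$ is a random variable $X$ with $\mathbb EX=x$ and $|X-x|\le\varepsilon$ almost surely. To *simulate* a distribution with error $\zeta$ means to sample within total variation distance $\zeta$ of it. If an algorithm makes at most $N$ oracle calls, then simulating each with error $\zeta/N$ changes its output law by at most $\zeta$.

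All loops are capped, and all probabilities are clipped to $[0,1]$. A subroutine that exceeds its cap or meets an undefined quantity returns a default. The default is $0$ for a number and a sample from $\pi_{\rm ref}$ for an action.

**Lemma B.1.** *Let $\varepsilon,\zeta\in(0,1]$ and $R\ge1$.*

*(a) Suppose $|X-x|\le R$ and $|\mathbb EX-x|\le\varepsilon\zeta/4$. The mean of $O(R^2\varepsilon^{-2}\log(2R/(\varepsilon\zeta)))$ independent copies of $X$ simulates an $\varepsilon$-estimate of $x$ with error $\zeta$.*

*(b) Given a coin of bias $p\ge p_0$, an $\varepsilon$-estimate of $\log p$ can be simulated with error $\zeta$ using $\operatorname{poly}(1/p_0,1/\varepsilon,\log(2/\zeta))$ flips.*

**Proof.** (a) By Hoeffding's inequality, the mean is farther than $\varepsilon$ from $x$ with probability at most $\varepsilon\zeta/(4R)$. Replace it by $x$ on that event. The resulting bias $b$ satisfies $|b|\le\varepsilon\zeta/2$. Now mix in a point mass at $x-\varepsilon\operatorname{sign}(b)$ with weight $|b|/(\varepsilon+|b|)\le\zeta/2$. This gives an $\varepsilon$-estimate, and the two changes total at most $\zeta$ in total variation.

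(b) Let $I$ be the number of initial failures in $n$ flips, and let $X=-\sum_{i=1}^I1/i$. Then $|X|\le n$ and $\mathbb EX=-\sum_{i=1}^n(1-p)^i/i$, which is within $e^{-np_0}/p_0$ of $\log p$. Choose $n$ to make this at most $\varepsilon\zeta/4$, and apply (a). ∎

## Appendix C: Proof of Theorem 4.1

Write $c=\log\kappa$. Since $Z(s)$ is within a factor $\kappa$ of $V^\star(s)$, equation (4) gives
$$|u|\le c,\qquad |q|\le3c,\qquad |\rho|\le4c.$$
The *residual oracles* return independent samples of $\mu(\cdot\mid s)$, samples of $P(\cdot\mid sa)$, and $\varepsilon$-estimates of $\rho(s,a)$. Throughout, set
$$\eta=\frac1{160M^3}.$$

### C.1 Backtracking Within a Turn

**Lemma C.1.** *A residual oracle call can be simulated with error $\zeta$ using $(CH^2+B^2)\operatorname{poly}(\kappa,1/\varepsilon,\log(2B/\zeta))$ queries.*

**Proof.** Consider the tree of histories $v=sy_{1:h}$, for $0\le h\le H$. Put
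$$m(v)=\pi_{\rm ref}(y_{1:h}\mid s)\widehat V(v),\qquad m^\star(v)=\pi_{\rm ref}(y_{1:h}\mid s)V^\star(v).$$
At an internal node, $m^\star$ is the sum of its values at the children. Let $p(\cdot\mid v)$ be $\pi_{\rm ref}(\cdot\mid v)$ if $C=C_{\rm act}$, and uniform otherwise. In both cases,
$$m^\star(vy)\le C\,p(y\mid v)\,m^\star(v).$$

Let $\omega(v)=H$ at the root and leaves, and $\omega(v)=1$ elsewhere. From $v$, propose the parent with probability $1/(4\omega(v))$, and propose a child drawn from $p$ with the same probability. Accept a move $v\to vy$ with probability $\min\{1,m(vy)/(p(y\mid v)m(v))\}$, and use the reciprocal ratio for the reverse move. In all other cases, stay at $v$.

This chain is lazy and reversible for $\nu\propto\omega m$. The unnormalized flow on the edge $(v,vy)$ is
$$\tfrac14\min\{p(y\mid v)m(v),\,m(vy)\}\ge\frac{m^\star(vy)}{4\kappa C}.$$
The subtree at $vy$ has unnormalized mass at most $2H\kappa\,m^\star(vy)$. For any function $g$, Cauchy–Schwarz along paths from the root gives
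$$\operatorname{Var}_\nu g\le\sum_v\nu(v)(g(v)-g(s))^2\le H\sum_{(v,vy)}\nu(\text{subtree at }vy)\,(g(vy)-g(v))^2.$$
Comparing each coefficient with its edge flow shows that the spectral gap is at least $1/(8\kappa^2CH^2)$.

The total unnormalized mass is at most $3H\kappa V^\star(s)$. The root has mass $H\widehat V(s)$, and the leaves have total mass $HZ(s)$. Each of these two sets therefore has probability at least $1/(3\kappa^2)$.

For a lazy reversible chain, the distance from stationarity after $t$ steps from $s$ is at most $\nu(s)^{-1/2}e^{-t\cdot\mathrm{gap}}$ (Levin et al., 2009, Chapter 12). Hence $O(\kappa^2CH^2\log(2\kappa/\zeta'))$ steps simulate $\nu$ with error $\zeta'$.

Conditioning $\nu$ on the leaves gives $\mu$. Moreover,
$$\log\big(Z(s)/\widehat V(s)\big)=\log\nu(\text{leaves})-\log\nu(s),$$
so Lemma B.1(b) handles the first term of $\rho$. The second term is the mean of a variable bounded by $B+2c$, so Lemma B.1(a) handles it. ∎

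For a single response we may take $\widehat V(a)=\tau(ao)$. Then $\mu=\pi^\star$ and $\nu(\text{leaves})\ge1/(3\kappa)$. Thus $O(\kappa\log(1/\delta))$ runs suffice, which gives the bound stated after Theorem 4.1.

### C.2 One Round of Repair

**Lemma C.2.** *Suppose $\|u-w\|_\infty\le\Delta$, and let $w'$ be obtained from (5) using $\varepsilon$-accurate tables, where $\varepsilon\le1$. Then:*

*(a) $D_{w'}\le(D_w+\varepsilon)(w-w'+\varepsilon)_+$ pointwise.*

*(b) $\|u-w'\|_\infty\le\Delta+5M\varepsilon$.*

*(c) $\|u-w'\|_\infty\le\Delta-1+e^{-\Delta}+5M\varepsilon+M(1+\Delta)\|\lambda\|_\infty$.*

**Proof.** Write $\pi=\pi_f$. Part (a) follows from
$$w'-\mathcal Tw'\le w'-\mathcal T^\pi w'=\lambda(\widehat w-w').$$

*Bounding $w'-u$.* By (5), $w'(s)-u(s)$ is a convex combination of two terms. The first is $\widehat w(s)-u(s)\le\Delta+\varepsilon$, and its weight is at most $\lambda(s)$. The second is $\mathcal T^\pi w'(s)-u(s)\le\mathcal Tw'(s)-\mathcal Tu(s)$, which is at most the largest value of $w'-u$ one turn later. Backward induction gives
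$$w'-u\le(\Delta+\varepsilon)\min\{1,M\|\lambda\|_\infty\}.$$
This is within the bounds in both (b) and (c).

*Bounding $u-w'$.* Put $G=u-w$ and $G'=u-w'$. For $\chi\in\{1,e^{-\Delta}\}$, define
$$\phi(x)=x+\chi-e^{x-\Delta},\qquad \sigma=5\varepsilon+(1-\chi)\|\lambda\|_\infty.$$
The function $\phi$ is concave, and $0\le\phi'\le1$ on $(-\infty,\Delta]$. We claim that, at a state with $j$ turns remaining,
$$G'\le\phi(G)+j\sigma.\tag{6}$$
Since $\phi(G)\le\phi(\Delta)=\Delta+\chi-1$, the two choices of $\chi$ give (b) and (c).

For $j=0$, (6) says $0\le\chi-e^{-\Delta}$, which holds. Now fix a state $s$ with $j\ge1$. Let
$$g(a)=\mathbb E_oG(sao),\qquad g'(a)=\mathbb E_oG'(sao),\qquad G^\circ=u(s)-\mathcal Tw(s)\le\Delta.$$
The exact greedy policy $\pi^+=\mu e^{Q_w-\mathcal Tw}$ satisfies $|\log(\pi/\pi^+)|\le2\varepsilon$. Since $Q_w+g=q$, it also satisfies $\mathbb E_{\pi^+}e^g=e^{G^\circ}$. Consequently,
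$$u(s)-\mathcal T^\pi w'(s)\le G^\circ+\mathbb E_\pi[g'-g]+2\varepsilon,\qquad \mathbb E_\pi e^{g-\Delta}\ge e^{G^\circ-\Delta}-2\varepsilon.$$
The induction hypothesis and Jensen's inequality give $g'-g\le\chi-e^{g-\Delta}+(j-1)\sigma$. Hence
$$u(s)-\mathcal T^\pi w'(s)\le\phi(G^\circ)+(j-1)\sigma+4\varepsilon.$$

We now suppress the argument $s$. We have $G^\circ-G=w-\mathcal Tw\le\lambda+\varepsilon$. Concavity and $0\le\phi'(G)\le1$ therefore give $\phi(G^\circ)\le\phi(G)+\lambda\phi'(G)+\varepsilon$. Substituting into (5),
$$(1+\lambda)G'\le\phi(G)+\lambda\big(G+\phi'(G)+\varepsilon\big)+(j-1)\sigma+5\varepsilon.$$
Finally, $G+\phi'(G)=\phi(G)+1-\chi$. Dividing by $1+\lambda$ proves (6). ∎

### C.3 Convergence in $O(d)$ Rounds

In this subsection and the next, assume $M\ge2$ and $c\ge1/M$. If $c<1/M$, increase it to $1/M$. This changes $\kappa$ by a constant factor and leaves $d\le2$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give
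$$c\le d\le1+\log(\kappa M).\tag{7}$$

**Lemma C.3.** *Let $K$ be a sufficiently large absolute constant, and set $n=\lceil Kd\rceil$ and $\varepsilon=(\kappa M)^{-K}$. Start from $w_0=0$ and apply (5) with arbitrary $\varepsilon$-accurate tables $(f_t,\widehat w_t,\lambda_t)$ for each $w_t$. Then $\|u-w_t\|_\infty\le2c$ for $t\le3n$, and $\|f_{3n}-q\|_\infty\le\eta$.*

**Proof.** Let $\Delta_t=\|u-w_t\|_\infty$. For large $K$, (7) gives $15Mn\varepsilon\le1/M\le c$. Thus Lemma C.2(b) gives $\Delta_t\le2c$ for $t\le3n$.

*The deficit decays.* Fix a state and put $x_i=w_i-w_{i+1}+\varepsilon$ there. For $j<t\le3n$, telescoping gives $\sum_{i=j}^{t-1}x_i\le5c$. Therefore
$$\prod_{i=j}^{t-1}(x_i)_+\le\Big(\frac{5c}{t-j}\Big)^{t-j}.$$
Indeed, the product vanishes unless every $x_i$ is positive, and in that case the inequality of arithmetic and geometric means applies. Since $D_{w_0}\le2c$, unrolling Lemma C.2(a) yields
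$$D_{w_t}\le2c\,(5c/t)^t+\varepsilon\sum_{i\ge1}\frac{(5c)^i}{i!}\le2c\,(5c/t)^t+\varepsilon\kappa^5.\tag{8}$$

Put $x=(\log M)/c$. We have $d/c\ge x/\log(1+x)\ge\sqrt{1+x}$. For $K\ge5e$ and $t\ge n$, it follows that
$$(5c/t)^t\le(5c/n)^n\le e^{-n}(1+x)^{-n/2}\le(\kappa M)^{-K/2}.\tag{9}$$
Recall that $\lambda_t\le D_{w_t}+\varepsilon$. For large $K$, (8), (9) and Lemma C.2(c) now give
$$\Delta_{t+1}\le\Delta_t-1+e^{-\Delta_t}+\eta/4\le\Delta_t^2/2+\eta/4\qquad(n\le t<3n).$$

*The error decays.* In this range, $\Delta_t$ decreases by at least $1/3$ per round while it exceeds $1/2$. Once it is at most $1/2$, it stays so. Since $n\ge6c$, we obtain $\Delta_{2n}\le\gamma:=\min\{2c,1/2\}$. Induction, using $(a+b)^2/2\le a^2+b^2$, gives
$$\Delta_{2n+j}\le\gamma^{2^j}+\eta/2\qquad(0\le j\le n).$$
Moreover, $\gamma^{2^n}\le(2c)^n2^{n-2^n}\le(5c/n)^n$, because $2^{2^n}\ge n^n$. By (9),
$$\|f_{3n}-q\|_\infty\le\Delta_{3n}+\varepsilon\le\eta.\qquad∎$$

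### C.4 Evaluating the Tables on Demand

**Lemma C.4.** *For any $(s,a)$, one can estimate $q(s,a)$ within $\eta$, with probability at least $3/4$, using $(2\kappa M)^{O(d)}$ residual oracle calls of accuracy $(2\kappa M)^{-O(1)}$.*

**Proof.** If $M=1$, then $q=\rho$ and one call suffices. Otherwise, use the parameters of Lemma C.3. All accurate tables are bounded in absolute value by $\Gamma=7c+1$. We clip computed entries to $[-\Gamma,\Gamma]$, and entries of $\lambda$ to $[0,\Gamma]$.

*Computing one entry.* Suppose the tables through round $t-1$ are fixed and accurate, and write $f=f_{t-1}$. We can sample $\pi_f$ by proposing from $\mu$ and accepting with probability $e^{f-\Gamma}\ge e^{-2\Gamma}$. We can estimate $\Lambda_f$ by averaging $e^f\in[e^{-\Gamma},e^\Gamma]$.

We can therefore generate a stopped rollout and evaluate each of its rewards within $\varepsilon'/(2M)$. Its exact return has mean $w_t(s)$ and magnitude $O(M\Gamma)$. By Hoeffding's inequality and a union bound, estimating $w_t(s)$ within $\varepsilon'$ with failure probability $\zeta'$ takes
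$$\operatorname{poly}\big(\kappa M,1/\varepsilon',\log(1/\zeta')\big)$$
table reads and oracle calls. For $t=0$, the value $w_0=0$ is known.

Averaging these estimates over observations and adding an estimate of $\rho$ gives $Q_{w_t}$. Averaging their exponentials over $a\sim\mu$ gives $\mathcal Tw_t$, and hence $D_{w_t}$. This involves only a fixed number of nested averages. Thus each round-$t$ entry has a routine that is $\varepsilon$-accurate with probability $1-\zeta$ and uses at most
$$W=(\kappa M\log(1/\zeta))^{O(1)}$$
oracle calls and reads of round $t-1$.

*Combining the rounds.* Give each entry an independent seed, which includes the randomness of its own oracle calls. Evaluate $f_{3n}(s,a)$ recursively, storing every computed entry. At most $2W^{3n}$ entries are requested.

For the analysis, define complete *corrected tables* by induction on the round. Run each entry's routine, with its seed, on the corrected tables of the preceding round. If the result misses its target by more than $\varepsilon$, call the entry *bad* and replace the result by the target. The corrected tables always satisfy the hypotheses of Lemma C.3.

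Conditioned on all other seeds, an entry is bad with probability at most $\zeta$. Whether the actual algorithm requests that entry is determined by the other seeds, since its own seed is unread before the first request. So the probability that some requested entry is bad is at most $2W^{3n}\zeta$. If none is bad, induction on the round shows that all requested entries equal their corrected values.

Choose $\log(1/\zeta)=(\kappa M)^{K'}$ for a large absolute constant $K'$. By (7), $3n\log W=O(K'\log^2(\kappa M))$, so the failure probability is at most $1/4$. The number of oracle calls is at most $2W^{3n+1}=(\kappa M)^{O(d)}$. ∎

### C.5 Removing the Remaining Bias

**Lemma C.5.** *Consider any $M$-turn problem $(\mu,P,\rho)$ whose solution $u=\mathcal Tu$, $q=Q_u$ satisfies $|u|,|q|\le\eta$. Then $\mu(\cdot\mid s)e^{q(s,\cdot)-u(s)}$ can be simulated with error $\delta$ using $M\log^{O(1)}(2/\delta)$ calls to its oracles, with accuracy $\eta$.*

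**Proof.** We first describe a series estimator. Let $g(x)=\sum_{i\ge2}g_ix^i$ with $|g_i|\le1$, and suppose $|X|\le r\le1/2$. Draw $I\ge2$ with $\Pr[I=i]=2^{1-i}$, and use independent copies of $X$ to form
$$\mathsf S_g[X]=2^{I-1}g_I\,X_1\cdots X_I.$$
This has mean $g(\mathbb EX)$ and magnitude at most $2r^2$. We apply it to
$$g(x)=e^x-1-x\qquad\text{and}\qquad h(x)=\log(1+x)-x.$$

*Unbiased values.* For a state $s$ with $j$ turns remaining, we construct $\mathsf U(s)$ with mean $u(s)$ and magnitude at most $4j\eta$. Set $\mathsf U=0$ when $j=0$.

For $j\ge1$, let $\mathsf Q(s,a)$ be an $\eta$-estimate of $\rho(s,a)$ plus $\mathsf U(sao)$ at a fresh observation $o$. It has mean $q(s,a)$. Since $|\rho|\le2\eta$, its magnitude is at most $r=(4j-1)\eta$. Define the following variables, using fresh randomness at each occurrence.

- $X$ draws $a\sim\mu$ and returns $\mathsf Q(s,a)$.
- $X'$ draws $a\sim\mu$ and returns $\mathsf S_g[\mathsf Q(s,a)]$, keeping this $a$ fixed.
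- $Y=X+X'$. It has mean $\mathbb E_\mu e^q-1=e^{u(s)}-1$ and magnitude at most $2r$.

With $\xi\sim\mathrm{Ber}(1/M)$, set
$$\mathsf U(s)=X+M\xi\,\big(X'+\mathsf S_h[Y]\big),$$
evaluating the parenthesis only if $\xi=1$. Its mean is $\mathbb EY+h(\mathbb EY)=u(s)$. Its magnitude is at most
$$r+10Mr^2\le r+160M^3\eta^2=4j\eta.$$

*Cost.* Let $N_j$ count the calls to $\mathsf Q$ generated by one such call with $j$ turns remaining, including the call itself. Then $N_1=1$, and $N_j$ is one plus a sum of $1+\xi L$ independent copies of $N_{j-1}$. Here $L$ has a fixed law, built from geometric sums of geometric variables, and so has a finite exponential moment. Choose absolute constants $A,x_0>0$ with $\mathbb Ee^{xL}\le1+Ax$ for $0\le x\le x_0$.

Put $\vartheta=x_0e^{-A}/M$ and $l_j=\log\mathbb Ee^{\vartheta N_j}$. As long as $l_{j-1}\le x_0$, we have
$$l_j\le\vartheta+(1+A/M)\,l_{j-1}.$$
Induction gives $l_j\le j\vartheta(1+A/M)^j\le x_0$ for $j\le M$. Hence $\Pr[N_j>t]\le e^{x_0-\vartheta t}$.

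*Sampling.* Draw $a\sim\mu$ and accept it with probability
$$\tfrac12\big(1+\mathsf Q(s,a)+\mathsf S_g[\mathsf Q(s,a)]\big)\in[1/4,3/4].$$
Given $a$, this probability has mean $e^{q(s,a)}/2$. The accepted action therefore has exactly the required law. The number of trials and the series lengths have geometric tails. Together with the bound on $N_j$, this shows that a cap of $O(M\log^3(2/\delta))$ calls is exceeded with probability at most $\delta$. ∎

### C.6 Completing the Proof

**Proof of Theorem 4.1.** First suppose we have a table $f$ with $\|f-q\|_\infty\le\eta$. Set $\Lambda_f=0$ on terminal states, and define
$$\mu'=\pi_f,\qquad \rho'(s,a)=\rho(s,a)-f(s,a)+\mathbb E_o\Lambda_f(sao).$$
The problem $(\mu',P,\rho')$ has solution $u'=u-\Lambda_f$ and $q'=q-f$. Both are bounded by $\eta$, and $\mu'e^{q'-u'}=\pi^\star$. We implement its sampler in four layers, allowing total error $\delta/4$ in each.

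1. Lemma C.5 uses $M\log^{O(1)}(2/\delta)$ calls to the oracles of $(\mu',P,\rho')$.

2. We sample $\mu'$ by proposing from $\mu$ and accepting with probability $e^{f-3c-1}$. The acceptance coin has bias $e^{\Lambda_f-3c-1}\ge e^{-6c-2}$, so Lemma B.1(b) supplies $1$-estimates of $\Lambda_f$. These give unbiased samples of $\rho'$ of magnitude $O(c+1)$, which Lemma B.1(a) converts to $\eta$-estimates. This layer uses $\operatorname{poly}(2\kappa M,\log(2/\delta))$ residual oracle calls and reads of $f$.

3. At its first read, an entry of $f$ is computed as the median of logarithmically many independent runs of Lemma C.4, and is stored. Different entries use independent randomness. Replacing inaccurate entries by the corresponding values of $q$ gives a table that is always $\eta$-accurate and is independent of the randomness in layers 1 and 2. By a union bound, this replacement changes the execution with probability at most $\delta/4$.

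4. There are now $(2\kappa M)^{O(d)}\log^{O(1)}(2/\delta)$ residual oracle calls, each of accuracy $(2\kappa M)^{-O(1)}$. We simulate them by Lemma C.1.

Multiplying the costs proves the theorem. ∎

**Proof of Corollary 4.1.** Every output token was drawn from $\pi_{\rm ref}$ at its own prefix. Draw in advance a list of $N$ independent tokens at every prefix. The action $a$ can be output only if each of its $H$ tokens appears in the corresponding list. Hence
$$\widehat\pi(a\mid s)\le N^H\pi_{\rm ref}(a\mid s)\le N^He^{R_{\max}/\beta}\pi^\star(a\mid s).$$
For $\Xi\ge1$ and $0\le x\le\Xi$, we have $x\log x\le(x-1)_+(1+\log\Xi)$. The KL divergence in each turn is therefore at most $\delta(1+H\log N+R_{\max}/\beta)$. Apply the chain rule and (2), and multiply by $\beta$. ∎

## Appendix D: Proof of Theorem 4.2

Let $c=\log\kappa$, and set
$$\theta=\frac{c}{4\log M},\qquad \ell=\lceil M^{1/4}\rceil,\qquad R=\lfloor\sqrt M\rfloor,\qquad k=\Big\lfloor\frac{\log M}{8\log(401/\theta)}\Big\rfloor.$$
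For large $M$, we have $M^{-1/500}\le\theta\le1/4$ and $100\le k\le\log M-1$. Also, $\log(401/\theta)\le12\log(1+(\log M)/c)$, so $k=\Omega(d)$. It therefore suffices to consider agents making $N\le M^{k/50}$ queries.

### D.1 The Construction

Take $H=1$ and $\mathcal A=\mathcal O=[M^6]$, with uniform $\pi_{\rm ref}$ and $P$. Each edge of the history tree carries a hidden sign. Signs are drawn from the root downwards, independently given the signs above them. They are uniform unless specified otherwise.

Let $F(x)=\frac12\max\{-1,\min\{1,x/\sqrt\ell\}\}$. A *level-$0$ gadget* with sign $z$ takes no turns and pays $\theta z$. A *level-$j$ gadget* with sign $z$ consists of $b_j$ consecutive blocks. Each block has three parts.

1. There are $\ell$ *walk turns*. Let $S^+$ be the sum of the signs on their token edges, and $S^-$ the sum on their observation edges.
2. There is one further turn, whose observation edge carries a sign $z'$ of mean $F(S^z)$.
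3. There is a level-$(j-1)$ gadget with sign $z'$.

To specify $b_j$, let $S$ be a sum of $\ell$ uniform signs and put $\psi(x)=\log\mathbb Ee^{xF(S)}$. The Paley–Zygmund inequality gives $\Pr[S^2\ge\ell/2]\ge1/12$, so $\mathbb EF(S)^2\ge1/96$. Since $F(S)$ is symmetric and bounded by $1/2$,
$$x^2/200\le\psi(x)\le x^2/8\qquad(0\le x\le1).$$
Set $\theta_0=\theta$, and define
$$b_j=\lceil2\theta/\psi(\theta_{j-1})\rceil,\qquad \theta_j=b_j\psi(\theta_{j-1})/2.$$
Induction gives $\theta\le\theta_j\le2\theta$ and $b_j\le401/\theta$. A level-$k$ gadget thus takes at most $k(\ell+1)M^{1/8}\le\sqrt M-1$ turns.

An episode consists of $R$ *phases*, followed by idle turns up to $M$. A phase is one turn followed by a level-$k$ gadget, whose sign is the sign of that turn's token edge. Let $r(v)$ be the total payment along $v$, and put $\tau=e^r$.

### D.2 The Verifier

Define the *ideal value* $\overline Q$ by the logarithmic form of (1), replacing the empirical distribution of the children's signs by their conditional law. Both log-value operations commute with adding constants. The construction after a completed block does not depend on signs inside it, so ideal values of consecutive blocks add.

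The ideal value of a level-$j$ gadget is $m_j+\theta_jz$ for some constant $m_j$. This is clear for $j=0$. For $j\ge1$, the value of a block after its walk is $m_{j-1}+\theta_{j-1}F(S^z)$.

- If $z=-1$, only observation edges affect $S^z$. The block's value is $m_{j-1}+\theta_{j-1}\mathbb EF(S)=m_{j-1}$.
- If $z=+1$, only token edges affect $S^z$. The block's value is $m_{j-1}+\psi(\theta_{j-1})$.

Summing over the $b_j$ blocks proves the claim. This description also shows that the ideal values of siblings differ by at most $4\theta$.

At a fixed depth, at most $k$ gadgets of positive level are in progress. The unstarted blocks of each contribute a value in a fixed interval of length at most $4\theta$. At most one started block has not yet drawn its sign $z'$, and it contributes a value in a fixed interval of length at most $2\theta$. Later phases contribute a constant. Hence, over all sign sequences of depth $h$, the quantity $\overline Q-r$ lies in an interval of length at most $4(k+1)\theta\le c$.

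Let $\omega_h$ be the midpoint of this interval, with $\omega_{2M}=0$. Define
$$\log\widehat V(v)=r(v)+\omega_{|v|}.$$
The constants $\omega_h$ do not depend on the signs. In particular, a verifier query is determined by the signs of at most $M$ level-$0$ gadgets.

For an episode, let $\Sigma$ be the sum of its $R$ level-$k$ signs.

**Lemma D.1.** *With probability $1-o(1)$, the instance satisfies Assumption 4.1, has $C_{\rm act}\le e^2$ and $B\le2$, and obeys*
$$\mathbb P^{\pi^\star}[\Sigma\le R\theta/4]\le e^{-R\theta^2/32}.$$

**Proof.** By Hoeffding's inequality and a union bound, except with probability $2M^{12M}e^{-2M^2}$, the fraction of positive outgoing signs at every node is within $M^{-2}$ of its conditional mean.

On this event, apply one step of the true recursion to the ideal values. The result differs from the ideal value by at most $3M^{-2}$ at a token node and $M^{-2}$ at an observation node. Both operations are nonexpansive, so
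$$|\log V^\star-\overline Q|\le4/M\le c/2.$$
Since $|\log\widehat V-\overline Q|\le c/2$, Assumption 4.1 follows. Siblings' true log-values differ by at most $4\theta+8/M\le2$, which gives the bounds on $C_{\rm act}$ and $B$.

At the start of any phase, the sign chosen by $\pi^\star$ has conditional mean $\tanh\theta_k\pm O(1/M)\ge\theta/2$. The last claim follows from the Azuma–Hoeffding inequality. ∎

### D.3 A Gadget Hides Its Sign

Identify each copy of a gadget with the edge carrying its sign. The *children* of a level-$j$ copy are all the level-$(j-1)$ copies in its blocks, across all paths.

Given that a copy has sign $z$, the signs of its children have a known joint law $\mathsf P_z$. Distinct copies use disjoint walk edges. Therefore, given all gadget signs at levels $j$ and above, the families of children of distinct level-$j$ copies are independent, with these laws.

**Lemma D.2.** *Fix $t$ distinct children of a copy, and any values for the first $t-1$ signs. Let $p_z$ be the conditional probability under $\mathsf P_z$ that the last sign is positive. Then $|p_+-p_-|\le2t^2/\sqrt\ell$.*

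**Proof.** Each child $i$ determines a path of $2\ell$ walk edges, with sums $S_i^+$ and $S_i^-$. Two such paths are disjoint or share an initial segment. Group the edges according to which of the $t$ paths contain them. Each group is a contiguous segment, and each path contains at most $t$ groups.

Token and observation edges alternate within a segment. Pair them, leaving at most one edge unpaired. Swapping the signs in every pair preserves their joint law. This couples the vectors $(S_i^+)$ and $(S_i^-)$ so that corresponding coordinates differ by at most $t$.

For $x\in\{\pm1\}^t$,
$$\mathsf P_z(x)=\mathbb E\prod_{i=1}^t\frac{1+x_iF(S_i^z)}2.$$
The functions $\log(1\pm F)$ are $\ell^{-1/2}$-Lipschitz. The coupling therefore gives $|\log(\mathsf P_+(x)/\mathsf P_-(x))|\le t^2/\sqrt\ell$. Applying the same bound to the first $t-1$ signs gives $|\log(p_+/p_-)|\le2t^2/\sqrt\ell$, which implies the claim. ∎

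### D.4 The Costs of the Levels Multiply

We answer the agent's queries by generating gadget signs only when they are needed. Draw all level-$k$ signs in advance. To *open* a copy, return its stored sign if it has level $k$ or has already been opened.

Otherwise, compute the probabilities $p_+,p_-$ of a positive sign, conditioned on its previously opened siblings. Draw $U$ uniformly from $[0,1]$.

- If $U<\min\{p_+,p_-\}$, return $+1$.
- If $U\ge\max\{p_+,p_-\}$, return $-1$.
- Otherwise, open the parent to obtain its sign $z$, and return $+1$ exactly when $U<p_z$.

Answer a verifier query by opening the level-$0$ copies on its path.

This preserves the joint law of the agent's transcript and the level-$k$ signs. To see this, let experiment $j$ draw all gadget signs at levels at least $j$ in advance, and use the procedure above at lower levels. Experiment $0$ is the real experiment. In experiment $j<k$, the level-$j$ signs may instead be drawn when first requested, from their conditional laws. The conditional probability of $+1$ is $p_z$, and the three cases above implement the test $U<p_z$. This turns experiment $j$ into experiment $j+1$ without changing the joint law.

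Let $O_j$ be the number of opened level-$j$ copies, so $O_0\le MN$. Put $t_0=\ell^{1/6}$. By Lemma D.2, each of the first $\lfloor t_0\rfloor$ opened children of a copy causes it to be opened with conditional probability at most $2/t_0$. At most $O_j/t_0$ copies of level $j+1$ have more than $t_0$ opened children. Hence
$$\mathbb EO_{j+1}\le(3/t_0)\,\mathbb EO_j.$$
For large $M$, we have $3/t_0\le M^{-1/25}$, and so
$$\Pr[O_k\ge1]\le MN\cdot M^{-k/25}\le M^{1-k/50}\le1/M.$$

**Proof of Theorem 4.2.** Run the simulation a second time with an independent set of level-$k$ signs, keeping all other randomness the same, including the real observations. The two runs produce the same episode unless $O_k\ge1$.

The second episode is independent of the original level-$k$ signs. Along that episode, their sum is therefore a sum of $R$ independent uniform signs. Averaging over the random instance gives
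$$\mathbb E\,\mathbb P^{\widehat\pi}[\Sigma>R\theta/4]\le1/M+e^{-R\theta^2/32}=o(1),$$
since $R\theta^2\ge M^{0.49}$.

Some instance consequently satisfies both the conclusions of Lemma D.1 and $\mathbb P^{\widehat\pi}[\Sigma\le R\theta/4]\ge0.95$. On that instance, the total variation distance is at least $0.9$. By (2) and the data processing inequality,
$$J(\pi^\star)-J(\widehat\pi)\ge0.95\,\frac{R\theta^2}{32}-\log2\ge M^{1/3}$$
for all sufficiently large $M$. ∎
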